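# Should a Worse Liver Be Transplanted Later? A Sharp Cubic Growth Condition in the Living-Donor Model with Proportional Hazards

Claude

*Autonomous unpublished manuscript*

Computations with the living-donor liver model of Alagoz, Maillart, Schaefer, and Roberts suggest that the optimal control limit never falls as the quality of the liver drops. We determine when this rule holds for every disease. We assume that posttransplant survival follows a proportional hazards model and that the patient maximizes discounted life expectancy, with waiting time possibly weighted down for quality of life. The rule holds for every disease if and only if the certainty-equivalent posttransplant lifetime is convex in the log hazard ratio. Our main result is that this is so whenever the baseline hazard at time $t$, divided by $t^3$, is nonincreasing, whatever the operative mortality and the discount rate. No exponent larger than three suffices. For Gompertz, Makeham, and Siler hazards we give a closed-form necessary and sufficient condition. For general increasing hazards, every finite sequence of control limits occurs.

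*Key words:* liver transplantation; optimal stopping; control-limit policy; comparative statics; proportional hazards; life disparity

## 1. Introduction

A patient with end-stage liver disease and a willing living donor can choose the date of her transplant. Delay adds pretransplant life, but she may die while waiting or reach surgery in poorer health. Alagoz et al. (2004), henceforth AMSR, model this choice as a Markov decision process (MDP). They give conditions under which it is optimal to wait until health has deteriorated to a threshold, the *control limit*.

Donated livers differ in quality. AMSR estimate posttransplant survival with a Cox (1972) model and report that the control limit is generally nondecreasing as the liver gets worse. They report the same pattern for the recipient's fixed risk factors. Their theorems do not cover either observation, because their comparison result requires the two instances to have identical rewards.

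We ask which posttransplant survival curves make this pattern a theorem, valid for every disease. Throughout, the hazard ratios of the liver and of the patient's health multiply, and a year spent waiting is worth at most a year lived after the transplant.

Two effects compete. A worse liver leaves the patient less to lose by dying before surgery, which favors waiting. Because hazard ratios multiply, however, a worse liver can also increase the number of years lost by entering surgery sicker. We show that the second effect cannot prevail if the baseline hazard $\mu$ is such that $\mu(t)/t^3$ is nonincreasing. It can prevail when operative mortality is combined with a hazard proportional to $t^p$, for any $p>3$.

We know of no earlier answer to this question. Subsequent work on the model adds cadaveric offers (Alagoz et al. 2007a), ambiguous transition probabilities (Kaufman et al. 2011), and risk sensitivity (Batun et al. 2018). Pollack and Steimle (2024) study state aggregation in such models. Monotonicity in organ quality is known for deceased-donor offers (Alagoz et al. 2007b; Ren et al. 2022, Corollary 3). There a declined organ disappears, so its quality does not affect the value of waiting. A living donor remains available, and the quality of the liver changes the values of both actions.

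The closest general result is that of Klimmek (2013), who orders the stopping thresholds of a diffusion when the gain from stopping is log-supermodular. Our Theorem 1(a) is a single-crossing argument in the same spirit. With a running reward, however, Klimmek's condition depends on the dynamics. Ours does not, and it is also necessary.

Our criterion has a demographic meaning as well. Without discounting, the loss of life expectancy per unit of log hazard ratio is the *life disparity* (Keyfitz 1977, Vaupel and Canudas-Romo 2003). Zhang and Vaupel (2009) and Wagner (2010) describe its response to mortality at a single age. Theorems 2 and 3 give sharp conditions under which it cannot rise when mortality rises proportionally at all ages. Goldstein et al. (2021) and Goldstein and Wachter (2026) give conditions for life expectancy to be convex in age. For a pure Gompertz hazard, with no discounting or operative mortality, this coincides with our convexity, so that case of Theorem 3 is known.

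Section 2 sets up the model, and §3 states the results. Section 4 gives numerical illustrations, and §5 concludes. All proofs are in the appendix.

## 2. Model Formulation

We use the MDP of AMSR and write out the dependence of the transplant reward on the liver. The notation is as follows.

$h$: Patient health. States $1,\dots,H$ run from healthiest to sickest, and $H+1$ is death.

$P$: Transition matrix while waiting. Death is absorbing and is reached from every state with probability one.

$\delta,\rho,\lambda$: Period length $\delta>0$, discount rate $\rho\ge0$, and discount factor $\lambda=e^{-\rho\delta}$.

$U(t)=\int_0^te^{-\rho u}\,du$: Discounted value of living for time $t$.

$r(h,W)$: Reward for waiting one period in state $h$.

$x,\theta_h$: Positive hazard ratios of the liver and of health state $h$. A larger $x$ is a worse liver. Fixed recipient risk factors can also be absorbed into $x$.

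$\Lambda(t)=a+\int_0^t\mu(u)\,du$: Baseline cumulative hazard at time $t$ after the transplant. The constant $a\ge0$ represents operative mortality. The hazard $\mu$ is positive on $(0,\infty)$ and integrable on bounded intervals, and $\Lambda(\infty)=\infty$.

$L_z$: Posttransplant lifetime at hazard ratio $z$, with $\Pr(L_z>t)=e^{-z\Lambda(t)}$ for $t\ge0$.

$R(z)=\mathbb E\,U(L_z)$: Discounted posttransplant life expectancy, assumed finite for all $z>0$.

The reward for transplanting in state $h$ is $r(h,T)=R(x\theta_h)$. The value function satisfies $V_x(H+1)=0$ and

$$V_x(h)=\max\Big\{R(x\theta_h),\ r(h,W)+\lambda\sum_kP(k\mid h)V_x(k)\Big\},\qquad h=1,\dots,H.$$

Any stationary policy that attains these maxima is optimal (Puterman 1994).

Let $j(x)$ be the healthiest state in which "Transplant" is optimal, with $j(x)=H+1$ if there is none. When the optimal policy that breaks ties in favor of transplanting is of control-limit type, $j(x)$ is its control limit. We use that name in all cases.

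The *certainty equivalent* of a random time $L$ is $\mathrm{CE}[L]=U^{-1}(\mathbb E\,U(L))$. It equals $-\rho^{-1}\log\mathbb Ee^{-\rho L}$ if $\rho>0$ and $\mathbb EL$ if $\rho=0$, so it is additive over independent summands. Define

$$c(y)=\mathrm{CE}[L_{e^y}],\qquad y\in\mathbb R.$$

This function is positive and smooth, has $c'<0$, and depends only on $\Lambda$ and $\rho$.

## 3. Structural Properties

Fix $\Lambda$ and $\rho$. An *instance* is a choice of $H$, $\delta$, $P$, $r(\cdot,W)$, and $\theta$ that satisfies two assumptions.

**Assumption 1 (As1).** $\theta_1\le\dots\le\theta_H$. Thus sicker patients have no smaller posttransplant risk.

**Assumption 2 (As2).** $0\le r(h,W)\le U(\delta)$ for all $h$. Thus a period of waiting is worth at most a period of posttransplant life.

**Definition 1.** A *reversal* in an instance is a pair of livers $x<x'$ with $j(x)>j(x')$. The pair $(\Lambda,\rho)$ is *reversal-free* if no instance has a reversal.

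A matrix $P$ is IFR if its rows are stochastically increasing. AMSR (Theorem 3) prove that a control-limit policy is optimal if $P$ is IFR, both rewards are nonincreasing in $h$, and, for $1\le h<i\le H$,

$$\sum_{k=i}^HP(k\mid h)\le\sum_{k=i}^HP(k\mid h+1),$$

$$\frac{r(h,T)-r(h+1,T)}{r(h,T)}\le\lambda\,[P(H+1\mid h+1)-P(H+1\mid h)].$$

We call these the *AMSR conditions*. Theorem 1 removes the disease from the question and shows that imposing these conditions would not change the answer.

**Theorem 1.** (a) *If $c$ is convex, then $(\Lambda,\rho)$ is reversal-free.*

(b) *If $c$ is not convex, then there is a reversal in an instance with $H=2$, $r(h,W)=U(\delta)$, and upper triangular $P$, in which both livers satisfy the AMSR conditions.*

Part (a) allows health to improve and to jump. To compare two given livers $x<x'$, its proof needs convexity only on $[\log(x\theta_1),\log(x'\theta_H)]$.

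The function $c$ rarely has a closed form. Our main result gives a condition on the hazard itself.

**Theorem 2.** (a) *If $\mu(t)/t^3$ is nonincreasing on $(0,\infty)$, then $(\Lambda,\rho)$ is reversal-free for every $a\ge0$ and $\rho\ge0$.*

(b) *Let $p>3$, $a>0$, $\rho\ge0$, and $\Lambda(t)=a+\beta t^{p+1}$. Then $(\Lambda,\rho)$ fails to be reversal-free for all sufficiently large $\beta$. If $\rho=0$, it fails for all $\beta>0$.*

The class in part (a) contains all nonincreasing hazards, all concave hazards, and Weibull hazards with shape at most four. It is closed under addition. It therefore contains bathtub-shaped hazards formed from any declining postoperative risk and a cubic polynomial with nonnegative coefficients.

Mortality from aging is often taken to grow exponentially, which Theorem 2(a) excludes. The next theorem covers the Gompertz hazard ($\nu=0$), the Makeham hazard ($\nu$ constant), and the Siler hazard ($\nu$ a constant plus a decaying exponential).

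**Theorem 3.** *Let $\mu(t)=\nu(t)+\beta e^{gt}$, where $\beta,g>0$ and $\nu\ge0$ is nonincreasing. Then $(\Lambda,\rho)$ is reversal-free if and only if*

$$(g-\rho)\Big(a+\int_0^\infty e^{-\rho t}\nu(t)\,dt\Big)\le\beta.\tag{1}$$

Condition (1) compares the discounted risk from causes other than aging with the initial hazard of aging. It is hardest to meet when $\beta$ is small, as for a young recipient. The proof of necessity finds reversals at small hazard ratios, which need not lie in the clinical range.

One might hope that a weaker pattern, such as a single change of direction, survives for all increasing hazards. Theorem 4 rules this out, even for a very simple disease.

**Theorem 4.** *Fix $\rho\ge0$, $\delta>0$, $H\ge2$, and $q\in(0,1]$. Let $r(h,W)=U(\delta)$, let $P(h+1\mid h)=q=1-P(h\mid h)$ for $h<H$, and let $P(H+1\mid H)=1$. Let $j_1,\dots,j_n$ be any sequence in $\{1,\dots,H\}$.*

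*Then there are hazard ratios $\theta_1<\dots<\theta_H$, livers $x_1<\dots<x_n$, and a baseline with $a=0$ and a smooth increasing hazard, such that the unique optimal stationary policy for liver $x_i$ is the control-limit policy with limit $j_i$.*

## 4. Computational Results

The parameters in this section are illustrative and are not estimated from clinical data.

Take $\rho=0$ and $\Lambda(t)=0.05+\beta t^8$, with $\beta$ chosen so that $R(z)=40e^{-0.05z}z^{-1/8}$ years. The patient passes in order through three states, with hazard ratios $1$, $1.5$, and $2.25$, and then dies. Her mean sojourn times are three years, three years, and one year, and waiting time counts in full. Transplanting on entry to state $k$ is then worth $3(k-1)+R(x\theta_k)$ years.

**Table 1. Total Life Expectancy from State 1, in Years**

| Liver $x$ | Transplant in state 1 | In state 2 | In state 3 | $j(x)$ |
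|---|---|---|---|---|
| 1 | 38.05 | 38.28 | **38.30** | 3 |
| 1.5 | 35.28 | **35.30** | 35.02 | 2 |
| 2.25 | **32.30** | 32.02 | 31.36 | 1 |

All three optimal policies in Table 1 are of control-limit type, and the limit falls each time the liver gets worse. Applying the best liver's limit to the worst liver costs 0.94 years.

Reversals do not require an exponent far above three. For $p=4$ and $\rho=0$, equation (A6) shows that $c$ is strictly concave wherever the operative mortality $1-e^{-az}$ is between 8% and 40%.

For a Gompertz hazard with $a=0.1$, $g=0.085$, and $\rho=0.01$, Theorem 3 excludes reversals exactly when the initial hazard $\beta$ is at least 0.75% per year.

## 5. Summary and Future Work

Under proportional hazards, (As1), and (As2), the rule that a worse liver never lowers the control limit holds for every disease exactly when $c$ is convex. This is guaranteed when $\mu(t)/t^3$ is nonincreasing, and three is the largest exponent with this property. For exponential aging added to a nonincreasing hazard, condition (1) is the exact boundary.

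We have not checked these conditions on a fitted survival model. Theorem 1 reduces that task to inspecting one curve and requires no estimate of $P$. Two extensions remain open: hazard ratios that fade with time since surgery, and a quality of life that is lower after the transplant than before it.

## Appendix

Throughout, $\xi$ is exponential with mean one. Let $\ell(s)=0$ for $0\le s\le a$ and $\ell(s)=\Lambda^{-1}(s)$ for $s>a$. Then $L_z$ has the law of $\ell(\xi/z)$. Put $J(s)=\int_0^se^{\rho u}\,du$. We use the identities

$$1-\rho U(s)=e^{-\rho s},\qquad U(s)-U(s')=e^{-\rho s}J(s-s').\tag{A1}$$

**Proof of Theorem 1.** (a) Fix $x<x'$ and $h<j(x)$. We show that "Transplant" is not optimal at $h$ for $x'$.

Let $X_n$ be the chain started at $h$. Let $\tau$ be the first time it reaches either death or a state in which "Transplant" is optimal for $x$. Stopping at $\tau$ is optimal for $x$, and $X_\tau\ge j(x)>h$. Set

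$$w=\mathbb E\sum_{n<\tau}\lambda^nr(X_n,W),\qquad \pi_k=\mathbb E\big[\lambda^\tau\mathbf 1\{X_\tau=k\}\big]\quad(h<k\le H).$$

Since $\rho U(\delta)=1-\lambda$, (As2) gives $\rho w\le1-\mathbb E\lambda^\tau$. Hence $d:=1-\rho w-\sum_k\pi_k\ge0$.

For a liver $e^y$, write $c_k=c(y+\log\theta_k)$. The advantage of the same rule $\tau$ over an immediate transplant is

$$\begin{aligned}F(y)&=w+\sum_k\pi_kU(c_k)-U(c_h)\\&=w\,[1-\rho U(c_h)]-\sum_k\pi_k[U(c_h)-U(c_k)]-d\,U(c_h).\end{aligned}$$

By (A1),

$$e^{\rho c_h}F(y)=w-\sum_k\pi_kJ(c_h-c_k)-d\,J(c_h).$$

Convexity and (As1) make each $c_h-c_k$ nonincreasing in $y$, and $c_h$ is decreasing. The right side is therefore nondecreasing in $y$. Since $h<j(x)$, we have $F(\log x)>0$, and so $F(\log x')>0$.

(b) Choose $y<y'$ with $c'(y)>c'(y')$. Put $x=e^y$, $x'=e^{y'}$, $\theta_1=1$, and $\theta_2=e^\eta$. For either liver, write $R_1$ and $R_2$ for the two transplant rewards. If $\eta>0$ is small, then $(R_1-R_2)/R_1\le1/4$ for both livers, and there is $K>0$ with

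$$J\big(c(y)-c(y+\eta)\big)<K<J\big(c(y')-c(y'+\eta)\big).$$

Let $q=U(\delta)/(\lambda K)$. Take $\delta$ so small that $q\le1/2$, $\lambda\ge1/2$, and $2U(\delta)<R(x'\theta_2)$. Let the rows of $P$ be $(1-q,q,0)$, $(0,\frac12,\frac12)$, and $(0,0,1)$. This matrix is IFR. The two displayed AMSR conditions hold because $q\le1/2$ and $1/4\le\lambda/2$.

Waiting forever in state 2 earns at most $2U(\delta)$, so both livers are transplanted there. In state 1, "Transplant" is then optimal if and only if

$$R_1\ge U(\delta)+\lambda[(1-q)R_1+qR_2].$$

This is equivalent to $(R_1-R_2)/(1-\rho R_1)\ge K$. By (A1), it fails for $x$ and holds for $x'$. Thus $j(x)=2$ and $j(x')=1$. □

Theorem 2 rests on two lemmas. The first concerns the Weibull distribution with shape four.

**Lemma 1.** *Fix $\varepsilon>0$. Let $A(y)=\mathbb E\exp(-\varepsilon e^{-y/4}\xi^{1/4})$, $\kappa=(\log A)'$, and $\gamma=-\kappa'$. Then $0<\kappa<1$, $\gamma>0$, and*

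$$\sqrt A+\sqrt{(1-A)\gamma}\ \ge\ 1-\kappa.$$

**Proof of Lemma 1.** *Step 1: a lower bound on $\gamma$.* Let $Z=\varepsilon e^{-y/4}\xi^{1/4}$ and $m_i=\mathbb E[Z^ie^{-Z}]/A$. Since $\partial Z/\partial y=-Z/4$,

$$\kappa=\frac{m_1}4,\qquad\gamma=\frac{m_1+m_1^2-m_2}{16}=\frac\kappa4\Big(1+4\kappa-\frac{m_2}{m_1}\Big).$$

Put $b=e^y\varepsilon^{-4}$, $\phi(t)=e^{-t-bt^4}$, and $I=\int_0^\infty t^3\phi(t)\,dt$. Then $m_i=I^{-1}\int_0^\infty t^{i+3}\phi(t)\,dt$. Integration by parts gives

$$(i+4)m_i=I^{-1}\int_0^\infty t^{i+4}(-\phi'(t))\,dt=m_{i+1}+4b\,m_{i+4}.\tag{A2}$$

The cases $i=0,1$ read $4-m_1=4bm_4$ and $5m_1-m_2=4bm_5$. In particular, $0<\kappa<1$.

The middle term of (A2) shows that the numbers $(i+4)m_i$ are the moments of a positive measure. Their successive ratios are nondecreasing by the Cauchy–Schwarz inequality, so $9m_5/(8m_4)\ge6m_2/(5m_1)$. Therefore

$$\frac{5m_1-m_2}{4-m_1}=\frac{m_5}{m_4}\ge\frac{16}{15}\,\frac{m_2}{m_1}.$$

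Substituting $m_1=4\kappa$ yields $m_2/m_1\le75\kappa/(16-\kappa)$. Hence

$$\gamma\ \ge\ \frac{\kappa(1-\kappa)(4+\kappa)}{16-\kappa}\ \ge\ \gamma_0:=\frac{\kappa(1-\kappa)}{4-\kappa}>0.\tag{A3}$$

*Step 2: a lower bound on $A$.* Let $\Phi=\log A-3\log(1-\kappa)+\kappa$. By (A3),

$$\Phi'=\kappa-\gamma\,\frac{4-\kappa}{1-\kappa}\le0.$$

As $y\to\infty$, we have $A\to1$ and $\kappa\to0$, so $\Phi\to0$. Thus $\Phi\ge0$ everywhere. Write $f=1-\kappa$. Since $-\kappa-\log f\ge\kappa^2/2$, we obtain $A\ge f^3e^{-\kappa}\ge f^4e^{\kappa^2/2}$. Consequently,

$$\sqrt A\ge\alpha_0:=f^2(1+\kappa^2/4).$$

*Step 3: combining the bounds.* The function $\alpha\mapsto\alpha+\sqrt{(1-\alpha^2)\gamma_0}$ is concave on $[\alpha_0,1]$ and exceeds $f$ at $\alpha=1$. It therefore suffices to show that it is at least $f$ at $\alpha_0$. Because $f-\alpha_0=\kappa f(1-\kappa f/4)$ and $\gamma_0=\kappa f/(3+f)$, this amounts to

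$$\frac{1-\alpha_0^2}{\kappa}\ \ge\ f(3+f)\Big(1-\frac{\kappa f}4\Big)^2.$$

The left side equals $1+f+f^2+f^3-\kappa f^4(\frac12+\frac{\kappa^2}{16})$. Subtract the right side and use $1-2f+f^3=\kappa^2-\kappa f^2$. The difference is

$$\kappa^2\Big[1-\frac{f^3(3+f+\kappa f)}{16}\Big]+\frac{\kappa f^2(1+\kappa f)}2,$$

which is positive. □

**Lemma 2.** *Let $\psi:[0,\infty)\to[0,\infty)$ be convex with $\psi(0)=0$. Then $D(y)=\mathbb E\exp\big(-\psi(\xi e^{-y})^{1/4}\big)$ is log-concave.*

**Proof of Lemma 2.** The hypothesis is preserved when the argument of $\psi$ is rescaled, so it suffices to show that $(\log D)''(0)\le0$. Let $m(\psi)$ and $\mathrm{Var}(\psi)$ be the mean and variance of the density on $(0,\infty)$ proportional to $\exp(-s-\psi(s)^{1/4})$. Differentiating $D(y)=e^y\int_0^\infty\exp(-e^ys-\psi(s)^{1/4})\,ds$ gives

$$(\log D)'(0)=1-m(\psi),\qquad(\log D)''(0)=\mathrm{Var}(\psi)-m(\psi).\tag{A4}$$

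The function $\psi$ is continuous and nondecreasing. Hence $D$ is nondecreasing, and $0<m(\psi)\le1$.

*Step 1: hinge functions.* Suppose that $\psi(s)=\varepsilon^4(s-a)_+$ for some $\varepsilon,a\ge0$. If $\varepsilon=0$, then $D\equiv1$. Otherwise, take $A,\kappa,\gamma$ from Lemma 1, and set $B=1-A$ and $v=-(\log B)'=A\kappa/B$. Then

$$v'=A(\kappa^2-\gamma)/B+v^2.$$

The memoryless property gives $D(y)=1-\exp(-ae^y)B(y)$. At $y=0$, therefore,

$$DD''-(D')^2=(1-D)\big[D\,(a+v')-(a+v)^2\big].$$

This is nonpositive if $a+v'\le0$. If $a+v'>0$, we use $D=1-e^{-a}B\le A+aB$. Direct substitution gives

$$v^2-Av'=\frac{A^2\gamma}B,\qquad 2v-A-Bv'=\frac AB\big[A+B\gamma-(1-\kappa)^2\big].$$

It follows that

$$\begin{aligned}(a+v)^2-(A+aB)(a+v')&=\frac AB\Big\{Ba^2+A\gamma+a\big[A+B\gamma-(1-\kappa)^2\big]\Big\}\\&\ge\frac{aA}B\Big\{\big(\sqrt A+\sqrt{B\gamma}\big)^2-(1-\kappa)^2\Big\}\ \ge\ 0.\end{aligned}$$

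The first inequality uses $Ba^2+A\gamma\ge2a\sqrt{AB\gamma}$, and the second is Lemma 1. By (A4), every hinge function satisfies $\mathrm{Var}(\psi)\le m(\psi)$.

*Step 2: general $\psi$.* We use a crossing argument of the kind developed by Karlin and Novikoff (1963). For $u\in[0,1]$, the quadratic $(s-u)^2-s$ has the distinct nonnegative roots $s_\pm=u+\frac12\pm\sqrt{u+\frac14}$. Let $\psi_u$ be the positive part of the affine function that agrees with $\psi$ at $s_-$ and $s_+$.

That affine function has nonnegative slope and is nonpositive at zero, so $\psi_u$ is a hinge function. By convexity, $\psi\le\psi_u$ between the roots, where the quadratic is negative. Elsewhere $\psi\ge\psi_u$. Thus

$$\int_0^\infty[(s-u)^2-s]\,e^{-s-\psi(s)^{1/4}}ds\ \le\ \int_0^\infty[(s-u)^2-s]\,e^{-s-\psi_u(s)^{1/4}}ds.\tag{A5}$$

The map $u\mapsto m(\psi_u)$ sends $[0,1]$ into itself and is continuous by dominated convergence. Choose $u$ to be a fixed point. The right side of (A5) is then a positive multiple of $\mathrm{Var}(\psi_u)-m(\psi_u)$, which is nonpositive by Step 1. The left side is a positive multiple of $\mathrm{Var}(\psi)-m(\psi)+(m(\psi)-u)^2$. Hence $\mathrm{Var}(\psi)\le m(\psi)$. □

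**Proof of Theorem 2.** (a) The function

$$v\mapsto\Lambda(v^{1/4})=a+\int_0^v\frac{\mu(u^{1/4})}{4u^{3/4}}\,du$$

is concave and strictly increasing. Its inverse, extended by zero on $[0,a]$, is $\ell^4$. So $\ell^4$ is convex and vanishes at zero.

If $\rho>0$, apply Lemma 2 to $\psi=(\rho\ell)^4$. Then $D(y)=\mathbb Ee^{-\rho L_{e^y}}$, and $c=-\rho^{-1}\log D$ is convex. For $\rho=0$, the function $c$ is the pointwise limit of these convex functions as $\rho\downarrow0$. Theorem 1(a) applies in both cases.

(b) Let $\alpha=1/(p+1)<1/4$ and $z=e^y$. If $\rho=0$, then $c(y)=\Gamma(1+\alpha)(\beta z)^{-\alpha}e^{-az}$, and

$$c''(y)=\big[(az+\alpha)^2-az\big]\,c(y).\tag{A6}$$

This is negative at $az=1/4$.

For $\rho>0$, write $c_{\rho,\beta}$ for $c$. Rescaling time gives $\beta^\alpha c_{\rho,\beta}=c_{\rho\beta^{-\alpha},\,1}$. As $\beta\to\infty$, this converges pointwise to the nonconvex function $c_{0,1}$. Hence $c_{\rho,\beta}$ is nonconvex for all large $\beta$, and Theorem 1(b) applies. □

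The next lemma uses the theorem of Prékopa (1973) that integrating a jointly log-concave function over one variable leaves a log-concave function.

**Lemma 3.** *If $M(t)=a+\int_0^te^{-\rho u}\mu(u)\,du$ is log-concave on $(0,\infty)$, then $c$ is convex.*

**Proof of Lemma 3.** If $\rho=0$, then $\log\Lambda$ is concave and increasing. So $w\mapsto\ell(e^w)$ is convex, and therefore $c(y)=\mathbb E\,\ell(e^{\log\xi-y})$ is convex.

Let $\rho>0$. Put $G(s)=\int_0^se^{-\rho\ell(u)}du$, so that $G(s)=s$ on $[0,a]$ and $G(\Lambda(t))=M(t)$. Integration by parts gives $\Lambda(t)=e^{\rho t}M(t)-\rho\int_0^te^{\rho u}M(u)\,du$. At $s=\Lambda(t)$, therefore,

$$\frac{sG'(s)}{G(s)}=\frac{e^{-\rho t}\Lambda(t)}{M(t)}=1-\rho\int_0^te^{-\rho v}\,\frac{M(t-v)}{M(t)}\,dv.$$

Log-concavity makes $M(t-v)/M(t)$ nondecreasing in $t$. Thus $sG'(s)/G(s)$, which equals one on $(0,a]$, is nonincreasing on $(0,\infty)$. Equivalently, $w\mapsto G(e^w)$ is log-concave. A second integration by parts gives

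$$e^{-\rho c(y)}=e^{2y}\int_0^\infty e^{-e^ys}G(s)\,ds=\int_{-\infty}^\infty\exp(y+w-e^w)\,G(e^{w-y})\,dw.$$

The last integrand is jointly log-concave in $(w,y)$, so $c$ is convex. □

**Proof of Theorem 3.** *Sufficiency.* If $g\le\rho$, then $M$ is concave and hence log-concave. Otherwise, put $\omega=g-\rho>0$ and

$$d(t)=\beta/\omega-a-\int_0^te^{-\rho u}\nu(u)\,du.$$

This function is nonincreasing, and (1) makes it nonnegative. Since $M(t)=(\beta/\omega)e^{\omega t}-d(t)$, for almost every $t>0$ we have

$$\frac{M'(t)}{M(t)}=\frac{\beta+e^{-gt}\nu(t)}{\beta/\omega-e^{-\omega t}d(t)}.$$

The numerator is positive and nonincreasing, and the denominator is positive and nondecreasing. So $M$ is log-concave. In both cases, Lemma 3 and Theorem 1(a) apply.

*Necessity.* Suppose that (1) fails. Then $\omega=g-\rho>0$ and $\bar a:=a+\int_0^\infty e^{-\rho t}\nu(t)\,dt>\beta/\omega$. Put $b=\beta/g$ and write

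$$\Lambda(t)=be^{gt}+N(t),\qquad N(t)=a-b+\int_0^t\nu(u)\,du.$$

The function $N$ is nondecreasing, at least $-b$, and $O(1+t)$.

For $z=e^y$, consider the real-valued variable $L^*_z=g^{-1}\log(\xi/(bz))$. It satisfies $\Pr(L_z^*>t)=\exp(-zbe^{gt})$ for all real $t$. Its certainty equivalent is finite because $\rho<g$, and it is affine in $y$:

$$c^*(y)=c^*(0)-y/g.$$

Let $\Delta(z)=U(c^*(y))-U(c(y))$. Then

$$\Delta(z)=\int_0^\infty e^{-\rho t-zbe^{gt}}\big(1-e^{-zN(t)}\big)\,dt-\int_{-\infty}^0e^{-\rho t}\big(1-e^{-zbe^{gt}}\big)\,dt.$$

Let $z\downarrow0$. The second integral, divided by $z$, tends to $b/\omega$. For the first, note that $|1-e^{-zN}|\le ze^b|N|$ when $z\le1$.

If $\rho>0$, dominated convergence gives

$$\frac{\Delta(z)}z\to\frac{\bar a-b}\rho-\frac b\omega=\frac{\bar a-\beta/\omega}{\rho}\in(0,\infty).$$

If $\rho=0$, then $N(\infty)=\bar a-b>0$. So $N$ is negative only on a bounded interval, and Fatou's lemma gives $\Delta(z)/z\to\infty$. Moreover, $\Delta(z)\to0$ by dominated convergence, because $z\exp(-zbe^{gt})\le e^{-gt}/b$.

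In both cases, $\Delta(z)>0$ for small $z$, and $z^{-\rho/g}\Delta(z)\to0$. By (A1), for small $z$,

$$0<c^*(y)-c(y)\le J\big(c^*(y)-c(y)\big)=e^{\rho c^*(0)}z^{-\rho/g}\Delta(z).$$

Thus $c-c^*$ tends to zero from strictly below as $y\to-\infty$. A convex function with limit zero at $-\infty$ is nonnegative. Since $c^*$ is affine, $c$ is not convex, and Theorem 1(b) applies. □

**Proof of Theorem 4.** Let $\sigma>0$ be the certainty equivalent of the sojourn time in a state $h<H$. Fix $g>\rho$, and set

$$\log\theta_k=kg\sigma,\qquad\log x_i=\frac{ig\sigma}{n+1},\qquad y_{ik}=\log(x_i\theta_k).$$

The numbers $y_{ik}$ are distinct.

Starting from $h$, a stationary policy either transplants on reaching some state $k\ge h$ or never transplants. By additivity of certainty equivalents, these choices are worth $U((k-h)\sigma+c(y_{ik}))$ and $U((H-h)\sigma+\delta)$, respectively. It therefore suffices to find a baseline such that, for every $i$:

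(i) $k\sigma+c(y_{ik})$ is strictly increasing for $k\le j_i$ and strictly decreasing for $k\ge j_i$;

(ii) $c(y_{iH})>\delta$.

We specify the baseline through its inverse,

$$\ell(s)=g^{-1}\log(1+s/b)+\varepsilon\varphi(s),$$

where $0<b\le1$ and $\varphi$ is smooth with compact support in $(1,2)$. On $[1,2]$, the first term has derivative at least $1/(3g)$ and second derivative at most $-1/(9g)$. For fixed $\varphi$ and small $\varepsilon$, it follows that $\ell'>0$ and $\ell''<0$ everywhere, for all $b\in(0,1]$. Then $\Lambda=\ell^{-1}$ has $a=0$, a smooth increasing hazard, and finite $R$.

For this baseline, $c=c_{b,\varepsilon}-g^{-1}\log b$, where

$$c_{b,\varepsilon}(y)=\mathrm{CE}\big[g^{-1}\log(b+\xi e^{-y})+\varepsilon\varphi(\xi e^{-y})\big].$$

As $b\downarrow0$, monotone convergence gives $c_{b,\varepsilon}\to c_{0,\varepsilon}$, which is finite because $g>\rho$. Since $c_{0,0}(y)=c_{0,0}(0)-y/g$, the quantity $k\sigma+c_{0,0}(y_{ik})$ does not depend on $k$. Furthermore,

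$$\frac{\partial c_{0,\varepsilon}(y)}{\partial\varepsilon}\bigg|_{\varepsilon=0}=\int_1^2\varphi(s)f_y(s)\,ds,$$

where $f_y$ is the probability density on $(0,\infty)$ proportional to $s^{-\rho/g}\exp(-e^ys)$.

The finitely many functions $f_{y_{ik}}$ are linearly independent on $(1,2)$. We can therefore choose $\varphi$ so that this derivative equals $-|k-j_i|$ at every $y_{ik}$. For a small $\varepsilon>0$, property (i) then holds with $c_{0,\varepsilon}$ in place of $c$. It consists of finitely many strict inequalities, so it also holds for $c$ when $b$ is small. Property (ii) holds for small $b$ because $-g^{-1}\log b\to\infty$. □

## References

Alagoz, O., L. M. Maillart, A. J. Schaefer, M. S. Roberts. 2004. The optimal timing of living-donor liver transplantation. *Management Sci.* **50**(10) 1420–1430.

Alagoz, O., L. M. Maillart, A. J. Schaefer, M. S. Roberts. 2007a. Choosing among living-donor and cadaveric livers. *Management Sci.* **53**(11) 1702–1715.

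Alagoz, O., L. M. Maillart, A. J. Schaefer, M. S. Roberts. 2007b. Determining the acceptance of cadaveric livers using an implicit model of the waiting list. *Oper. Res.* **55**(1) 24–36.

Batun, S., A. J. Schaefer, A. Bhandari, M. S. Roberts. 2018. Optimal liver acceptance for risk-sensitive patients. *Service Sci.* **10**(3) 320–333.

Cox, D. R. 1972. Regression models and life-tables. *J. Roy. Statist. Soc. Ser. B* **34** 187–220.

Goldstein, J. R., T. Cassidy, K. W. Wachter. 2021. Vaccinating the oldest against COVID-19 saves both the most lives and most years of life. *Proc. Natl. Acad. Sci. USA* **118** e2026322118.

Goldstein, J. R., K. W. Wachter. 2026. Can AI do formal demography? Why vaccinating the oldest saves both the most lives and the most years of life. arXiv:2611.03500.

Karlin, S., A. Novikoff. 1963. Generalized convex inequalities. *Pacific J. Math.* **13** 1251–1279.

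Kaufman, D. L., A. J. Schaefer, M. S. Roberts. 2011. Living-donor liver transplantation timing under ambiguous health state transition probabilities. Extended abstract, University of Michigan.

Keyfitz, N. 1977. *Applied Mathematical Demography.* John Wiley, New York.

Klimmek, M. 2013. Parameter dependent optimal thresholds, indifference levels and inverse optimal stopping problems. arXiv:1302.2769.

Pollack, M., L. N. Steimle. 2024. The implications of state aggregation in deteriorating Markov decision processes with optimal threshold policies. arXiv:2405.12912.

Prékopa, A. 1973. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

Puterman, M. L. 1994. *Markov Decision Processes.* John Wiley and Sons, New York.

Ren, X., M. C. Fu, S. I. Marcus. 2022. Optimal acceptance of incompatible kidneys. arXiv:2212.01808.

Vaupel, J. W., V. Canudas-Romo. 2003. Decomposing change in life expectancy: A bouquet of formulas in honor of Nathan Keyfitz's 90th birthday. *Demography* **40**(2) 201–216.

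Wagner, P. 2010. Sensitivity of life disparity with respect to changes in mortality rates. *Demographic Res.* **23** 63–72.

Zhang, Z., J. W. Vaupel. 2009. The age separating early deaths from late deaths. *Demographic Res.* **20** 721–730.
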